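# On the order type of multi-branch split sets and the length of cutting-plane runs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Günlük and Morán (2017) proved that $t$-branch split sets, and more generally unions of $t$ polyhedral sets with bounded max-facet-width, are well-quasi-ordered by domination on a rational polyhedron. We determine the quantitative strength of this result for polytopes. On every rational polytope of dimension $d\ge1$ with a fractional vertex, the order type of domination lies between $\omega^{dt}$ and a finite multiple of $\omega^{dt}$, whatever the bound on the max-facet-width. If the $k$th set may have coefficients of $N+k$ bits, then the maximum length of a sequence in which no set dominates a later one grows with $N$ at level exactly $dt+1$ of the fast-growing hierarchy.

We also construct polytopes on which a cutting-plane method with a fixed objective and adversarially chosen rank-one cuts reaches this level, when $t=1$ or $d=1$. For mixed-integer polytopes with $p$ integer variables it reaches level $(p-O(\log pt))(t-O(\log pt))$ whenever both factors are positive, against an upper bound of $pt+1$. In particular, the worst-case number of iterations has no primitive recursive bound in the dimension, even for Chvátal-Gomory cuts on a cube with coefficients that grow linearly in the iteration count.

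## 1 Introduction

A standard way to optimize over the closure of a polyhedron $P$ is to solve a linear program, find a disjunction whose cuts for $P$ remove the optimal solution, add cuts from it, and repeat. Methods of this kind have been used for the Chvátal closure [12], for the split closure [4], and for cross cuts [10].

Cook, Kannan and Schrijver [7] showed that the split closure of a rational polyhedron is polyhedral. This was extended to arbitrary families of split sets by Andersen, Cornuéjols and Li [1], and to lattice-free polyhedra with bounded max-facet-width by Andersen, Louveaux and Weismantel [2]. Averkov [3] derived a stronger property from the Gordan-Dickson Lemma: every such family has a finite dominating subfamily. Dash, Günlük and Morán [8] proved this property for unions of $t$ split sets and for unions of $t$ sets with bounded max-facet-width. Their theorem implies that the method above terminates however the disjunctions are selected, provided that all cuts from each selected disjunction are added. It gives no bound on the number of iterations.

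The closest quantitative results that we know concern split cuts. Basu, Conforti, Di Summa and Jiang [5] give a polynomial cutting-plane algorithm in the plane. They also observe that a different choice of cuts, derived from the current relaxation instead of from $P$, need not terminate. Bhardwaj and Narayanan [6] show that split closures can have exponentially many facets in dimension three, although separation is polynomial in fixed dimension.

The strength of the Gordan-Dickson Lemma itself is well understood. The order type of $\mathbb N^r$ is $\omega^r$ [9], and the lengths of the sequences that the lemma allows were bounded by McAloon [15] and, tightly, by Figueira, Figueira, Schmitz and Schnoebelen [11]. These lengths are Ackermannian in $r$. For $t=1$ they yield upper bounds through Averkov's reduction. They do not show that cuts can actually behave this badly, and they do not determine the dependence on the dimension and on $t$.

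In this paper we prove lower bounds for the domination order of [8], together with upper bounds of the same ordinal exponent and the same level of growth. We then show that comparable lower bounds hold for the cutting-plane method with a fixed objective.

### 1.1 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$. Throughout, $P\subseteq\mathbb R^n$ is a nonempty rational polytope whose first $p$ variables are required to be integral. Let $\varphi:\mathbb R^n\to\mathbb R^p$ be the projection onto these variables, and let
$$d=\dim\varphi(P).$$
In the pure-integer case $p=n$, the map $\varphi$ is the identity and $d=\dim P$.

An affine function is *integral* if all its coefficients, including the constant term, are integers. An integral affine function $f$ on $\mathbb R^p$ defines the *split set*
$$S(f)=\{x\in\mathbb R^p:0<f(x)<1\}.$$
As in [8], the coefficients of $f$ need not be coprime. Let $\mathcal T_t^*$ be the family of *$t$-branch split sets*, that is, unions of $t$ split sets, with repetitions allowed.

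For an integer $l\ge1$, an *$l$-atom* is a set
$$M=\{x\in\mathbb R^p:f(x)>0\text{ for all }f\in\Phi\},$$
where $\Phi$ is a finite nonempty set of integral affine functions, each of which is at most $l$ on $M$. The interior of a rational polyhedron with max-facet-width at most $l$ is an $l$-atom. So is $S(f)$, with $\Phi=\{f,1-f\}$. Let $\mathcal T^*_{t,l}\supseteq\mathcal T_t^*$ be the family of unions $T=M_1\cup\dots\cup M_t$ of $l$-atoms. We regard $T$ as given together with its description $(\Phi_1,\dots,\Phi_t)$, and write $\|T\|$ for the largest absolute value of a coefficient in it. For vectors, $\|\cdot\|$ is the maximum norm.

The cuts derived from $T$ are the inequalities valid for
$$H(T)=\operatorname{conv}\{x\in P:\varphi(x)\notin T\}.$$
This is a rational polytope, as it is the convex hull of the finitely many polytopes
$$\{x\in P:f_i(\varphi(x))\le0\text{ for }i=1,\dots,t\},\qquad f_i\in\Phi_i.\tag{1}$$
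We say that $T$ *dominates* $T'$ on $P$ if $H(T)\subseteq H(T')$. A sequence $T_0,T_1,\dots$ is *bad* if no term dominates a later term. Every subfamily of a family $\mathcal T$ has a finite dominating subfamily if and only if all bad sequences in $\mathcal T$ are finite [13].

There are two standard ways to measure this property. The first assigns to each finite bad sequence $\sigma$ in $\mathcal T$ the ordinal
$$\operatorname{rk}(\sigma)=\sup\{\operatorname{rk}(\sigma,T)+1:T\in\mathcal T\text{ and }(\sigma,T)\text{ is bad}\}.$$
The rank of the empty sequence is the *(maximal) order type* $o(P,\mathcal T)$; see [9, 14]. The second restricts the growth of the coefficients. A sequence is *$N$-controlled* if $\|T_k\|\le2^{N+k}$ for all $k\ge0$. We let $L_{P,\mathcal T}(N)$ be the maximum length of an $N$-controlled bad sequence in $\mathcal T$.

Finally, fix a linear objective to be minimized. A *run* of the cutting-plane method starts with $Q_0=P$. In iteration $k=0,1,\dots$ it takes an optimal vertex $x^k$ of $Q_k$, selects a set $T_k$ with $x^k\notin H(T_k)$, and puts
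$$Q_{k+1}=Q_k\cap H(T_k).$$
All cuts are thus derived from $P$. A run may be stopped at any time. As $x^k\in H(T_j)\setminus H(T_k)$ for $j<k$, the sets used in a run form a bad sequence.

### 1.2 Summary of results

Suppose that $d\ge1$, that $\varphi(P)$ has a non-integral vertex, and that $\mathcal T_t^*\subseteq\mathcal T\subseteq\mathcal T^*_{t,l}$. Theorem 1 shows that
$$\omega^{dt}\le o(P,\mathcal T)<\omega^{dt+1},$$
and that $L_{P,\mathcal T}$ grows at level exactly $dt+1$ of the fast-growing hierarchy. The lower bound holds for every such polytope and uses only split sets. Neither the exponent nor the level depends on $l$.

An arbitrary bad sequence need not come from a run, since a run keeps all earlier cuts and must remove the current optimum. Theorems 2 and 3 construct $N$-controlled runs, with sets from $\mathcal T_t^*$, whose lengths grow at level at least $r+1$ for the following values of $r$.

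| Instance | Value of $r$ attained | Upper bound on $r$ |
|---|---|---|
| $P=[1/2,1]^n$, $t=1$ | $n$ | $n$ |
| $P=[1/2,1]$, any $t$ | $t$ | $t$ |
| pure-integer, $n\ge4$ a power of two, $t>\log_2n$ | $\frac n2(t-\log_2n)$ | $nt$ |
| mixed-integer, $p,t>\rho$ | $(p-\rho)(t-\rho)$ | $pt$ |

Here $\rho=\lceil\log_2p\rceil+\lceil\log_2t\rceil+1$. These results concern the worst selection of cuts. They limit what can be deduced from finite domination, and are not lower bounds for every selection rule.

In Section 6 we show that termination itself can fail for $n=3$ and $t=2$ if only one facet of $H(T_k)$ is added in each iteration.

### 1.3 Our proof technique

For the lower bound we cut off a fractional vertex with a split set whose depth along a flag of faces records $d$ counters. The cut creates a new fractional vertex, where the next split set records $d$ more counters at a smaller scale.

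For the upper bound we follow the decomposition scheme used for $\mathbb N^r$ in [11], but the classes in our decomposition record the intersection of each atom with an affine subspace. An atom that contains given rational points has only finitely many possible intersections with their affine hull. Related finiteness observations appear in [1, 3] and in [8, Lemma 11]. To obtain the exponent $dt$, we show that every step enlarges one of the subspaces, and that an atom about which nothing is recorded acquires a whole line at once.

For runs, the difficulty is that resetting a counter must make the earlier cuts irrelevant. We achieve this by arranging that the optimal value is a variant of an Engel series $1/e_1+1/(e_1e_2)+\cdots$, which is ordered lexicographically by its digits.

## 2 Lexicographically decreasing sequences

Write $G^{(j)}$ for the $j$-fold composition of a function $G$. The Ackermann functions are
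$$A_1(x)=2x,\qquad A_{r+1}(x)=A_r^{(x)}(1).$$
Thus $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos. Let $\mathfrak F_r$ be the $r$th class of the fast-growing hierarchy, indexed as in [11]. We use the following standard facts.

- The class $\mathfrak F_2$ consists of the elementary functions, and $\bigcup_r\mathfrak F_r$ consists of the primitive recursive functions.
- For $r\ge1$, the class $\mathfrak F_r$ contains the linear functions and is closed under composition. The function $A_{r+1}$ belongs to $\mathfrak F_{r+1}$ and eventually exceeds every function in $\mathfrak F_r$.
- The function $r\mapsto A_r(3)$ has no primitive recursive upper bound.

A sequence of vectors is *decreasing* if it is strictly decreasing in the lexicographic order $<_{\rm lex}$. The next lemma is a version of the construction in [11, Section 6]. We include a proof because we need a different bound on the entries.

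**Lemma 1.** *Let $r\ge1$.*

*(i) For each $N\ge1$, there is a decreasing sequence $\alpha_0,\alpha_1,\dots$ in $\mathbb N^r$ with $\|\alpha_k\|\le N+k$ and at least $A_r(N)-N$ terms.*

*(ii) For each integer $C\ge1$ there is an integer $\kappa$ with the following property. For all $N\ge\kappa$, there is a decreasing sequence in $\mathbb N^r$ with $(2+\|\alpha_k\|)^C\le2^{N+k}$ and at least $A_{r+1}(\lfloor N/\kappa\rfloor)$ terms.*

*Proof.* Let $\beta$ be a nondecreasing function from the integers $x\ge x_0$ to $\mathbb N$. Define
$$G_0(x)=x+1,\qquad G_{j+1}(x)=G_j^{(\beta(x)+1)}(x).$$
These functions are nondecreasing and satisfy $G_j(x)>x$.

We claim that $\mathbb N^j$ has a decreasing sequence with $G_j(x)-x$ terms whose $k$th term has entries at most $\beta(x+k)$. For $j=0$, take the empty vector. To pass from $j$ to $j+1$, concatenate the sequences in $\mathbb N^j$ for the $\beta(x)+1$ arguments $x,G_j(x),G_j^{(2)}(x),\dots$, and give them the first coordinates $\beta(x),\dots,0$, respectively.

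For (i), take $\beta(x)=x$. Then $G_1(x)=2x+1$, and induction gives $G_j(x)\ge A_j(x)$ for $j,x\ge1$.

For (ii), choose a multiple $\kappa\ge2$ of $C$ with $2^{\kappa/C}\ge2\kappa+2$. Let $\beta(x)=\lfloor2^{x/C}\rfloor-2$ for $x\ge\kappa$. For $K\ge1$ we have $\beta(\kappa K)\ge\kappa2^K$, and so $G_1(\kappa K)\ge\kappa A_2(K)$. Inductively,
$$G_{j+1}(\kappa K)\ge G_j^{(K)}(\kappa)\ge\kappa A_{j+1}^{(K)}(1)=\kappa A_{j+2}(K).$$
Take $K=\lfloor N/\kappa\rfloor$ and $x=\kappa K$. The sequence has at least $\kappa(A_{r+1}(K)-K)$ terms. This is at least $A_{r+1}(K)$, because $A_{r+1}(K)\ge2K$. ∎

For the upper bound we use the following special case of a known result. It applies because a decreasing sequence in $\{0,\dots,m\}\times\mathbb N^r$ is a bad sequence in the disjoint union of $m+1$ copies of $\mathbb N^r$ with the product order.

**Lemma 2.** [11, Theorem 3.2 and Proposition 5.2] *Let $r,m\ge1$, and let $\beta$ be a nondecreasing elementary function with $\beta(x)\ge\max\{1,x\}$. There is $G\in\mathfrak F_{r+1}$ such that, for all $N$, every decreasing sequence $\nu_0,\nu_1,\dots$ in $\{0,\dots,m\}\times\mathbb N^r$ with $\|\nu_k\|<\beta(N+k)$ has at most $G(N)$ terms.*

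## 3 A lower bound for polytopes with a fractional vertex

We first show how one split set records $d$ counters. The finite set $X$ in the next lemma holds points that certify earlier comparisons and must not be cut off.

**Lemma 3.** *Let $Q\subseteq\mathbb R^p$ be a rational polytope of dimension $d\ge1$ with a non-integral vertex $v$, and let $X\subseteq Q\setminus\{v\}$ be a finite set of rational points. For each $a\in\mathbb N^d$ there are a split set $S_a$, a point $v_a$ and a finite set $X_a\supseteq X$ of rational points such that:*

*(i) $Q_a=Q\setminus S_a$ is a rational polytope of dimension $d$, the point $v_a$ is a non-integral vertex of $Q_a$, and $X_a\subseteq Q_a\setminus\{v_a\}$;*

*(ii) if $a'<_{\rm lex}a$, then $S_{a'}\cap X_a\ne\emptyset$.*

*Proof.* Fix a description of $Q$ by integral inequalities and a flag of faces
$$\{v\}=E_0\subset E_1\subset\dots\subset E_d=Q.$$
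For $j=1,\dots,d$, let $g_j$ be the sum of the slacks of the inequalities that are tight on $E_{j-1}$. This integral affine function is nonnegative on $Q$, and its zero set in $Q$ is $E_{j-1}$. Let $u_j$ be a vertex of $E_j$ outside $E_{j-1}$.

Since $v$ is not integral, subtracting an integer from a suitable coordinate gives an integral affine function $h$ with $0<h(v)<1$. Choose a rational point $u\in E_1\setminus\{v\}$ with $0<h(u)<1$. The segment $[v,u]$ contains no integer point. Choose $K\in\mathbb N$ so that $h+Kg_1>1$ at $u$, at all points of $X$, and at all vertices of $Q$ other than $v$. Define
$$f_a=h+Kg_1+\sum_{j=1}^da_jg_j,\qquad S_a=S(f_a).$$

The function $f_a$ is positive at every vertex of $Q$, so $Q_a=\{x\in Q:f_a(x)\ge1\}$. As $f_a(v)<1<f_a(u)$, this polytope has dimension $d$. It has a vertex $v_a\in[v,u]$ with $f_a(v_a)=1$, and this vertex is not integral.

For each $j$ with $a_j\ge1$, the function $f_a-g_j/2$ is less than 1 at $v$ and greater than 1 at $u_j$. Let $z_j\in[v,u_j]$ be the point where it equals 1. Then $g_j(z_j)>0$, and hence $f_a(z_j)>1$. Let $X_a$ consist of $X$ and these points $z_j$. Since $f_a>1$ on $X_a$, (i) holds.

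Suppose that $a'<_{\rm lex}a$, and let $j$ be the first index at which they differ. Then $a_j\ge1$. As $z_j\in E_j$, we have $g_i(z_j)=0$ for $i>j$. Therefore
$$0<f_{a'}(z_j)\le f_a(z_j)-g_j(z_j)=1-g_j(z_j)/2<1,$$
which proves (ii). ∎

**Proposition 4.** *Suppose that $d\ge1$ and that $\varphi(P)$ has a non-integral vertex. For each $t\ge1$ there are an integer $C$ and sets $T(\alpha)\in\mathcal T_t^*$, for $\alpha\in\mathbb N^{dt}$, such that $\|T(\alpha)\|\le(2+\|\alpha\|)^C$ and*
$$\alpha'<_{\rm lex}\alpha\quad\Longrightarrow\quad T(\alpha)\text{ does not dominate }T(\alpha')\text{ on }P.$$

*Proof.* Since $\varphi(H(T))=\operatorname{conv}(\varphi(P)\setminus T)$, domination on $P$ implies domination on $\varphi(P)$. We may therefore assume that $p=n$.

Write $\alpha=(a^1,\dots,a^t)$ with $a^i\in\mathbb N^d$. Start with $Q^0=P$, a non-integral vertex $v^0$, and $X^0=\emptyset$. For $i=1,\dots,t$, apply Lemma 3 to $(Q^{i-1},v^{i-1},X^{i-1})$ with the vector $a^i$, making all choices by a fixed rule. This gives a split set $S^i$ and a triple $(Q^i,v^i,X^i)$, which depend only on $a^1,\dots,a^i$. Let $T(\alpha)=S^1\cup\dots\cup S^t$. Then
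$$H(T(\alpha))=P\setminus T(\alpha)=Q^t\supseteq X^t\supseteq\dots\supseteq X^1.$$

Suppose that $\alpha'<_{\rm lex}\alpha$ and that they first differ in block $i$. In step $i$, both constructions apply Lemma 3 to the same triple. By part (ii) of the lemma, $T(\alpha')$ contains a point of the set $X^i$ constructed for $\alpha$. This point lies in $H(T(\alpha))$ but not in $H(T(\alpha'))=P\setminus T(\alpha')$.

For fixed $P$ and $t$, the numbers of inequalities, vertices and auxiliary points in the construction are bounded independently of $\alpha$. All of them, and suitable values of $K$, can be computed from $\alpha$ by a bounded number of arithmetic operations, comparisons and roundings. Their encoding lengths are therefore $O(\log(2+\|\alpha\|))$, which gives the bound on $\|T(\alpha)\|$. ∎

The assumption on the vertices cannot be dropped. If $P$ is an integral polytope, then $H(T)=P$ for every $T\in\mathcal T_t^*$.

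## 4 A matching upper bound for sets with bounded max-facet-width

In this section $P$, $t$ and $l$ are fixed, $d\ge1$, and all constants may depend on these data.

### 4.1 Frames and classes

A *frame* is a tuple $Z=(Z_1,\dots,Z_t)$, where each $Z_i$ is a possibly empty, affinely independent set of rational points of $\varphi(P)$. Its *denominator* is the least common denominator of all coordinates of these points, or 1 if there are none. Its *height* is
$$\sum_{i=1}^t\bigl(d-\max\{|Z_i|-1,0\}\bigr)\in\{0,\dots,dt\}.$$
A set $T=M_1\cup\dots\cup M_t\in\mathcal T^*_{t,l}$ *fits* $Z$ if $Z_i\subseteq M_i$ for all $i$.

Suppose that $T$ fits $Z$. For each $i$ with $Z_i\ne\emptyset$, let $\Psi_i$ be the set of restrictions to $\operatorname{aff}(Z_i)$ of the functions in $\Phi_i$. The pair $(Z,\Psi)$ determines the sets $M_i\cap\operatorname{aff}(Z_i)$, where $\operatorname{aff}(\emptyset)=\emptyset$. It therefore determines
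$$Y=\{x\in P:\varphi(x)\notin M_i\cap\operatorname{aff}(Z_i)\text{ for }i=1,\dots,t\}.\tag{2}$$

We associate with $(Z,\Psi)$ a finite list of rational affine functions on $\mathbb R^n$. It contains the slacks of the inequalities defining $P$. For each nonempty $Z_i$, it also contains the following functions composed with $\varphi$: at most $p$ functions whose common zero set is $\operatorname{aff}(Z_i)$, and one affine extension of each member of $\Psi_i$. We compute these from $(Z,\Psi)$ by Gaussian elimination with a fixed rule.

A *cell* is a maximal nonempty subset of $P$ on which each function in the list has constant sign (positive, negative or zero). Each cell is the relative interior of a rational polytope, and $Y$ is a union of cells. Let $V$ be the set of points that form cells of dimension zero, and let
$$U=\{w\in V:\varphi(w)\in T\}.$$
We call $(Z,\Psi,U)$ a *class*, and say that $T$ belongs to it. The height and denominator of a class are those of its frame.

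**Lemma 5.** *There is a constant $C_1$ such that, for each $D\ge1$, at most $2^{(2D)^{C_1}}$ classes have denominator at most $D$. For each of these classes, the vertices of the closures of its cells have encoding length $O(\log 2D)$.*

*Proof.* As $\varphi(P)$ is bounded, the number of frames with denominator at most $D$ is polynomial in $D$. Fix one, with denominator $D'\le D$. A member of $\Psi_i$ is determined by its values on $Z_i$. Since $Z_i\subseteq M_i$, these values are multiples of $1/D'$ in $(0,l]$. Hence there are at most $2^{(lD)^{d+1}}$ possibilities for $\Psi_i$.

Each function in the list is either fixed or obtained from a linear system of bounded size whose entries have $O(\log2D)$ bits. By Cramer's rule, these functions, and then the vertices of the closures of the cells, have encoding length $O(\log2D)$. In particular, $|V|$ is polynomially bounded in $D$. There are at most $2^{|V|}$ possibilities for $U$, and the result follows. ∎

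The next lemma is the main step of the upper bound.

**Lemma 6.** *There is a constant $C_2$ with the following property. Let $T_0$ and $T$ belong to the same class, of height $q$ and denominator $D$. If $T_0$ does not dominate $T$, then $q\ge1$, and $T$ belongs to a class of height $q-1$ and denominator at most $(2D+\|T_0\|)^{C_2}$.*

*Proof.* Let the class be $(Z,\Psi,U)$, and let $T=M_1\cup\dots\cup M_t$. As $H(T_0)\not\subseteq H(T)$, some vertex $w$ of $H(T_0)$ lies outside $H(T)$. Then $\varphi(w)\notin T_0$ and $\varphi(w)\in T$. The first of these facts gives $w\in Y$. Together they give $w\notin V$, since $T_0$ and $T$ have the same set $U$. Therefore $w$ lies in a cell $\Gamma\subseteq Y$ of positive dimension.

The map $\varphi$ is injective on $\operatorname{aff}(\Gamma)$. Otherwise $w$ would be the midpoint of a nondegenerate segment in $\Gamma$ on which $\varphi$ is constant. This segment would lie in $H(T_0)$, and $w$ would not be a vertex.

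For $j=2,\dots,t+2$, let
$$W_j=\{w+(u-w)/j:u\text{ is a vertex of the closure of }\Gamma\}.$$
Then $W_j\subseteq\Gamma$ and $w\in\operatorname{conv}(W_j)$. These $t+1$ sets are pairwise disjoint. Indeed, a common point of $W_j$ and $W_{j'}$ with $j<j'$ would give vertices $u,u'$ of the closure of $\Gamma$ with $u=w+(j/j')(u'-w)\in\Gamma$, which is impossible.

As $w\notin H(T)$, each $W_j$ contains a point whose projection lies in $T$. Two of these $t+1$ points, say $x$ and $x'$, project into the same atom $M_i$. Their projections are distinct. Since $x,x'\in Y$, equation (2) shows that neither projection lies in $\operatorname{aff}(Z_i)$.

If $Z_i\ne\emptyset$, replace it by $Z_i\cup\{\varphi(x)\}$. If $Z_i=\emptyset$, replace it by $\{\varphi(x),\varphi(x')\}$. In both cases we obtain a frame of height $q-1$ that $T$ fits. In particular, $q\ge1$.

Finally, $w$ is a vertex of one of the polytopes (1) for $T_0$, so its encoding length is $O(\log(2+\|T_0\|))$. By Lemma 5, the points $x$ and $x'$ have encoding length $O(\log(2D+\|T_0\|))$. This bounds the denominator of the new frame. ∎

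### 4.2 Main result

**Theorem 1.** *Let $P$ be a rational polytope with $m$ vertices and $d=\dim\varphi(P)\ge1$. Let $t,l\ge1$ and $\mathcal T\subseteq\mathcal T^*_{t,l}$.*

*(i) We have $o(P,\mathcal T)\le\omega^{dt}\cdot2^m$, and $L_{P,\mathcal T}$ is bounded above by a function in $\mathfrak F_{dt+1}$.*

*(ii) Suppose also that $\mathcal T_t^*\subseteq\mathcal T$ and that $\varphi(P)$ has a non-integral vertex. Then $o(P,\mathcal T)\ge\omega^{dt}$, and there is a constant $\kappa$ such that*
$$L_{P,\mathcal T}(N)\ge A_{dt+1}(\lfloor N/\kappa\rfloor)\qquad\text{for all }N\ge\kappa.$$
*Consequently, no function in $\mathfrak F_{dt}$ bounds $L_{P,\mathcal T}$.*

*Proof.* (i) Let $T_0,T_1,\dots$ be a bad sequence. We construct finite sets $\mathcal L_k$ of classes with the following property: every $T\in\mathcal T$ that is dominated by none of $T_0,\dots,T_{k-1}$ belongs to a class in $\mathcal L_k$.

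Let $\mathcal L_0$ consist of the classes with frame $(\emptyset,\dots,\emptyset)$. Their height is $dt$, and their set $V$ is the vertex set of $P$. Thus $|\mathcal L_0|\le2^m$.

Given $\mathcal L_k$, choose by a fixed rule a class in $\mathcal L_k$ to which $T_k$ belongs. Let its height be $q$ and its denominator be $D$. To obtain $\mathcal L_{k+1}$, delete this class and insert all classes of height $q-1$ and denominator at most $(2D+\|T_k\|)^{C_2}$. The new set is finite by Lemma 5 and has the required property by Lemma 6.

Let $\nu_{k,q}$ be the number of classes of height $q$ in $\mathcal L_k$. The vectors
$$\nu_k=(\nu_{k,dt},\dots,\nu_{k,0})\in\{0,\dots,2^m\}\times\mathbb N^{dt}$$
form a decreasing sequence. Equivalently, the ordinal
$$\omega^{dt}\nu_{k,dt}+\dots+\omega\,\nu_{k,1}+\nu_{k,0},$$
which depends only on $T_0,\dots,T_{k-1}$, decreases whenever the bad sequence is extended. This proves the bound on the order type.

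Now suppose that the sequence is $N$-controlled. Each class in $\mathcal L_k$ arises from a class in $\mathcal L_0$ through at most $dt$ replacements. Each replacement raises a denominator $D$ to at most $(2D+2^{N+k})^{C_2}$. All denominators in $\mathcal L_k$ are therefore $2^{O(N+k+1)}$. By Lemma 5,
$$\|\nu_k\|<2^{2^{C_3(N+k+1)}}$$
for an integer constant $C_3$. Lemma 2 now gives the bound on $L_{P,\mathcal T}$.

(ii) Proposition 4 maps each decreasing sequence in $\mathbb N^{dt}$, term by term, to a bad sequence in $\mathcal T_t^*$. The lexicographic order on $\mathbb N^{dt}$ has type $\omega^{dt}$, so $o(P,\mathcal T)\ge\omega^{dt}$. The image of the sequence in Lemma 1(ii) is $N$-controlled, which gives the bound on the length. If some $G\in\mathfrak F_{dt}$ bounded $L_{P,\mathcal T}$, then $K\mapsto G(\kappa K)$ would be a function in $\mathfrak F_{dt}$ bounding $A_{dt+1}$, a contradiction. ∎

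A union of finitely many copies of $\mathbb N^r$ has order type less than $\omega^{r+1}$ [9]. Under the assumptions of (ii), a proof that deduces domination from a componentwise comparison of vectors in $\mathbb N^r$, as in [3], therefore needs $r\ge dt$, even after a division into finitely many cases.

## 5 Long runs with a fixed objective

We say that a polytope and a linear objective have *runs of index $r$ with $t$ branches* if there is a constant $\kappa$ with the following property. For every $N\ge\kappa$, some $N$-controlled run with sets from $\mathcal T_t^*$ has at least $A_{r+1}(\lfloor N/\kappa\rfloor)$ iterations. By Theorem 1(i), this requires $r\le dt$.

### 5.1 The cube and the segment

Let $P=[1/2,1]^n$ with all variables integral, and let the objective be $x_1+\dots+x_n$. Put $\xi_i=2x_i-1$, so that $0\le\xi_i\le1$ on $P$. If $a\in\mathbb N^n$ has an odd sum, then $f=(a^T\xi+1)/2$ is an integral affine function of $x$ and is positive on $P$. Hence
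$$H(S(f))=\{x\in P:a^T\xi\ge1\}.\tag{3}$$
The added inequality is the Chvátal-Gomory cut $a^Tx\ge\lceil\sum_ia_i/2\rceil$.

Call an integer tuple $b=(b_1,\dots,b_j)$ with $j\le n$ *admissible* if $3\le b_1\le\dots\le b_j$, the entry $b_1$ is odd, and the other entries are even. Let $Q(b)$ be the set of points of $P$ that satisfy
$$\sum_{h<i}(b_h-2)\xi_h+b_i\xi_i\ge1\qquad\text{for }i=1,\dots,j.\tag{4}$$
Each of these inequalities is a cut of the form (3).

**Lemma 7.** *For admissible $b=(b_1,\dots,b_j)$, the objective has a unique minimizer on $Q(b)$. At this point all inequalities (4) are tight, $\xi_i>0$ for $i\le j$, and $\xi_i=0$ for $i>j$.*

*Proof.* Setting (4) to equality gives $\xi_1=1/b_1$ and $\xi_{i+1}=2\xi_i/b_{i+1}$ for $i<j$. With $\xi_i=0$ for $i>j$, this is a point of $Q(b)$.

Define $\gamma_{j+1}=0$ and $\gamma_i=(1+2\gamma_{i+1})/b_i$. If $\gamma_{i+1}<1/(b_i-2)$, then $\gamma_{i+1}<\gamma_i<1/(b_i-2)$. As the entries of $b$ are nondecreasing, downward induction shows that these inequalities hold for all $i$.

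Multiply the $i$th inequality of (4) by $\gamma_i-\gamma_{i+1}>0$ and add. The coefficient of $\xi_i$ becomes $b_i\gamma_i-2\gamma_{i+1}=1$, so we obtain $\xi_1+\dots+\xi_j\ge\gamma_1$. Hence $\xi_1+\dots+\xi_n\ge\gamma_1$ on $Q(b)$, with equality exactly at the point above. ∎

**Theorem 2.** *Let all variables be integral.*

*(i) The cube $[1/2,1]^n$ with objective $x_1+\dots+x_n$ has runs of index $n$ with one branch. It also has a run with at least $A_n(3)-3$ iterations in which iteration $k$ adds a single Chvátal-Gomory cut for the cube, whose left-hand side has integer coefficients between $0$ and $2n(k+3)+4$.*

*(ii) For every $t\ge1$, the segment $[1/2,1]$ with objective $x$ has runs of index $t$ with $t$ branches.*

*In all these runs, every linear program has a unique optimum and the optimal value increases strictly in every iteration.*

*Proof.* (i) Suppose that the current relaxation is $Q(b)$, with $b=(b_1,\dots,b_j)$, and let $\xi$ be its optimum. One iteration can carry out either of the following moves, provided that the new tuple is admissible.

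The first move appends an entry $b_{j+1}$ by adding the corresponding inequality (4). Its left-hand side at $\xi$ is $1-2\xi_j<1$.

The second move passes to $(b_1,\dots,b_{i-1},b_i')$, where $i\le j$ and $b_i'\le b_i-2$, by adding the last inequality of this tuple. Its left-hand side at $\xi$ is $1-(b_i-b_i')\xi_i<1$. Its coefficients are at most those of the old inequalities with indices $i,\dots,j$, which therefore become redundant. The new relaxation is exactly $Q(b_1,\dots,b_{i-1},b_i')$.

For $\alpha\in\mathbb N^n$, define an admissible tuple $b(\alpha)$ by
$$b_1=2\alpha_1+3,\qquad b_i=2(\alpha_1+\dots+\alpha_i)+4\quad\text{for }i\ge2.$$
The optimum of $P$ is $\xi=0$, so $n$ iterations lead from $P$ to $Q(b(\alpha))$. If $\alpha'<_{\rm lex}\alpha$, one move of the second kind, followed by moves of the first kind, leads from $Q(b(\alpha))$ to $Q(b(\alpha'))$.

Every decreasing sequence in $\mathbb N^n$ thus gives a run. The cuts for its $k$th term $\alpha$ are added in iterations with index at least $k$. Their left-hand side coefficients are at most $2n\|\alpha\|+4$, and their right-hand sides are at most $n$ times this number. The two claims follow from Lemma 1(ii) and from Lemma 1(i) with $N=3$.

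(ii) The sets of Proposition 4 satisfy $H(T(\alpha))=[u(\alpha),1]$ with $u(\alpha)>1/2$. By that proposition, $\alpha'<_{\rm lex}\alpha$ implies $u(\alpha')>u(\alpha)$. Every decreasing sequence in $\mathbb N^t$ therefore gives a run, and Lemma 1(ii) applies. ∎

For example, $A_5(3)$ is a tower of $65536$ twos. Up to three iterations, the run in (i) is at least this long on the five-dimensional cube, with left-hand side coefficients at most $10k+34$ in iteration $k$.

### 5.2 Many variables and many branches

We now construct a polytope on which the optimal value adds up the effects of $T$ on many separate segments. The segments are isolated by a logarithmic number of split sets, using binary codes as in logarithmic formulations of disjunctions [16].

Let $s\ge1$, $\Sigma=\{0,1\}^s$ and $m=2^s$. In the space of variables $(\lambda,y)\in\mathbb R^\Sigma\times\mathbb R^\Sigma$, define
$$I_\sigma=\{(\mathbf e_\sigma,\theta\mathbf e_\sigma):0\le\theta\le1\},\qquad B=\Bigl\{(0,b):\sum_\sigma b_\sigma=0,\ \|b\|\le1\Bigr\},$$
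where $\mathbf e_\sigma$ is a unit vector. The vertices of $B$ are integral. For $w\in[0,1]^\Sigma$, let $P(w)$ be the convex hull of $B$ and the parts $\theta\ge w_\sigma$ of the segments $I_\sigma$. Its points are those of the form
$$\lambda\ge0,\qquad\sum_\sigma\lambda_\sigma\le1,\qquad y_\sigma=\lambda_\sigma\theta_\sigma+\Bigl(1-\sum_\tau\lambda_\tau\Bigr)b_\sigma,\tag{5}$$
with $w_\sigma\le\theta_\sigma\le1$ and $(0,b)\in B$. We take $P=P(0)$ and minimize $\sum_\sigma(y_\sigma-\lambda_\sigma)$. Put
$$x_0=\frac12\sum_\sigma\lambda_\sigma,\qquad z_i=\sum_\sigma\sigma_i\lambda_\sigma\quad\text{for }i=1,\dots,s.$$

We will choose the integer variables in two ways. In both, $x_0,z_1,\dots,z_s$ are integral linear functions of the integer variables, and the integer variables take integral values at the vertices of $B$. In particular, no split set removes a vertex of $B$.

Let
$$R=S(2x_0)\cup S(z_1)\cup\dots\cup S(z_s).$$
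A point of $P$ that is not removed by $R$ has $\sum_\sigma\lambda_\sigma\in\{0,1\}$ and $z\in\{0,1\}^s$. If the sum is 1, then all indices in the support of $\lambda$ equal $z$. Thus $R$ leaves exactly $B$ and the segments $I_\sigma$.

We say that a multi-branch split set $T\supseteq R$ *realizes* $w\in[0,1]^\Sigma$ if it removes exactly the part $0\le\theta<w_\sigma$ from each $I_\sigma$. In this case $H(T)=P(w)$. Let $\bar w$ denote the average of the entries of $w$.

**Lemma 8.** *There are $s+1$ fixed sets in $\mathcal T^*_{s+2}$ with the following property. If $T^0,T^1,\dots$ realize vectors $w^0,w^1,\dots$ with $0<\bar w^0<\bar w^1<\cdots$, then the fixed sets followed by $T^0,T^1,\dots$ form a run. This holds whichever optimal vertices are chosen. The optimal value increases strictly in every iteration after the first $s$.*

*Proof.* For $i=1,\dots,s$, obtain $R_i$ from $R$ by replacing $S(z_i)$ with $S(z_i-x_0)\cup S(x_0-z_i)$. This set leaves $B$ and the points of $P$ with $\lambda=(\mathbf e_\sigma+\mathbf e_\tau)/2$, where $\sigma$ and $\tau$ differ exactly in bit $i$. By (5), $H(R_i)$ consists of the points of $P$ at which $\lambda$ is invariant under flipping bit $i$.

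Use $R_1,\dots,R_s$ in this order. Just before $R_i$ is used, the optimal value is $-1$. The optimal vertices have $y=0$, and $\lambda$ is the uniform distribution on a subcube in which bits $i,\dots,s$ are fixed. Each of them is cut off by $R_i$.

After these iterations the optimum is unique and has $x_0=1/2$. It is cut off by $S(3x_0-1)$, which imposes $x_0\le1/3$. The relaxation is now
$$Q=\{(\lambda,y)\in P:\lambda=\mu\mathbf 1\text{ with }0\le\mu\le\mu^*\},\qquad\mu^*=\frac2{3m}.$$

By (5), the objective on $Q\cap P(w)$ is at least
$$\mu m(\bar w-1)\ge\tfrac23(\bar w-1).$$
The point $(\mu^*\mathbf 1,\mu^*\bar w\mathbf 1)$ has objective value $\frac23(\bar w-1)$. We claim that it lies in $P(w')$ for every $w'\in[0,1]^\Sigma$ with $\bar w'\le\bar w$. Choose $\theta$ with $w'\le\theta\le\mathbf 1$ and average $\bar w$, and let $b=3\mu^*(\bar w\mathbf 1-\theta)$. The entries of $b$ sum to zero and $\|b\|\le2/m\le1$, so (5) holds.

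Taking $w=0$ shows that the optimal value on $Q$ is $-2/3$. Taking $w=w^k$ shows that the optimal value on $Q\cap P(w^0)\cap\dots\cap P(w^k)$ is $\frac23(\bar w^k-1)$. These values increase strictly, so each $T^k$ cuts off every optimal solution of the preceding relaxation. ∎

It remains to encode the counters in $\bar w$. For $\alpha\in\mathbb N^r$, define
$$e_i=4+2(\alpha_1+\dots+\alpha_i),\qquad D_i=e_1e_2\cdots e_i.$$
Each $D_i$ is even, $D_j$ divides $D_i/2$ for $j<i$, and $\sum_i1/D_i\le1/3$. The next lemma is the usual comparison of Engel series, with bounded weights.

**Lemma 9.** *Fix $c_1,\dots,c_r\in\{1,2\}$, and let $E(\alpha)=\sum_{i=1}^rc_i/D_i$. If $\alpha'<_{\rm lex}\alpha$, then $E(\alpha')>E(\alpha)$.*

*Proof.* Let $i$ be the first index at which the vectors differ. The first $i-1$ terms of the two sums agree. As $e_i'\le e_i-2$, the $i$th term for $\alpha'$ exceeds the one for $\alpha$ by at least $2/(D_i(e_i-2))$. As the $e_j$ are nondecreasing, the later terms for $\alpha$ add up to at most $2/(D_i(e_i-1))$, which is smaller. ∎

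**Theorem 3.** *(i) Let $n\ge4$ be a power of two and let $t>\log_2n$. There are a pure-integer rational polytope in $\mathbb R^n$ and a linear objective that have runs of index $\frac n2(t-\log_2n)$ with $t$ branches.*

*(ii) Let $\rho=\lceil\log_2p\rceil+\lceil\log_2t\rceil+1$, and suppose that $p,t>\rho$. There are a mixed-integer rational polytope with $p$ integer variables and a linear objective that have runs of index $(p-\rho)(t-\rho)$ with $t$ branches.*

*Proof.* Let $r$ be the claimed index. In each case we use the polytope above, with $s+2\le t$. For $\alpha\in\mathbb N^r$ we construct $T(\alpha)\in\mathcal T_t^*$ that realizes a vector $w$ with $\sum_\sigma w_\sigma=E(\alpha)$, for fixed weights $c_i\in\{1,2\}$. As $D_r\le(4+2r\|\alpha\|)^r$, the formulas below give $\|T(\alpha)\|\le(2+\|\alpha\|)^C$ for a constant $C$.

By Lemmas 8 and 9, every decreasing sequence in $\mathbb N^r$ then gives a run. The result follows from Lemma 1(ii), after increasing $\kappa$ so that the fixed sets of Lemma 8 also satisfy the control.

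(i) Let $m=n/2$, $s=\log_2m$ and $t'=t-s-1\ge1$, so that $r=mt'$. As the $n$ integer coordinates, take $x_0$, the variables $\lambda_\sigma$ with $\sigma\ne0$, and all variables $y_\sigma$. Then $\lambda_0=2x_0-\sum_{\sigma\ne0}\lambda_\sigma$ and the $z_i$ are integral linear functions.

Number the pairs $(h,\sigma)\in\{1,\dots,t'\}\times\Sigma$ from 1 to $r$ in lexicographic order, and write $D_{h\sigma}$ for the corresponding $D_i$. Define
$$u_{h\sigma}=\sum_{h'<h}\frac1{D_{h'\sigma}},\qquad f_h=x_0+\sum_\sigma\frac{D_{h\sigma}}2\,(y_\sigma-u_{h\sigma}\lambda_\sigma).$$
The divisibility property of the $D_i$ shows that $f_h$ is integral. Let $T(\alpha)=R\cup S(f_1)\cup\dots\cup S(f_{t'})$.

On $I_\sigma$ we have $f_h=\frac12+\frac12D_{h\sigma}(\theta-u_{h\sigma})$. Thus $S(f_h)$ removes the points with $|\theta-u_{h\sigma}|<1/D_{h\sigma}$. The first of these intervals is centered at 0, and each later one is centered at the right endpoint of its predecessor. Hence $T(\alpha)$ realizes $w_\sigma=\sum_h1/D_{h\sigma}$, and $\sum_\sigma w_\sigma=\sum_i1/D_i$.

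(ii) Let $p'=p-\rho$ and $t'=t-\rho$, so that $r=p't'$. Let
$$s_1=\lceil\log_2p'\rceil,\qquad s_2=\lceil\log_2t\rceil,\qquad s=s_1+s_2.$$
Then $1\le s\le\rho-1$, and so $s+2\le t$. Write $\sigma=(\sigma',\sigma'')\in\{0,1\}^{s_1}\times\{0,1\}^{s_2}$. Choose a map $J:\{0,1\}^{s_1}\to\{1,\dots,p'\}$ that takes every value once or twice, and distinct words $\tau^1,\dots,\tau^{t'}\in\{0,1\}^{s_2}$.

Let $\lambda$ and $y$ be continuous. Adjoin $x_0,z_1,\dots,z_s$ and
$$\eta_j=\sum_{\sigma:\,J(\sigma')=j}y_\sigma\qquad\text{for }j=1,\dots,p'$$
as integer variables, tied to $(\lambda,y)$ by their defining equations. There are $1+s+p'\le p$ of them. If necessary, add further integer variables fixed at zero.

Let $\delta_h(z)$ be the integral affine function that, for binary $z$, equals the Hamming distance between $\tau^h$ and the last $s_2$ entries of $z$. Number the pairs $(h,j)\in\{1,\dots,t'\}\times\{1,\dots,p'\}$ from 1 to $r$, and write $D_{hj}$ for the corresponding $D_i$. Define
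$$f_h=x_0+\delta_h(z)+\sum_{j=1}^{p'}\frac{D_{hj}}2\,\eta_j.$$
The set $T(\alpha)=R\cup S(f_1)\cup\dots\cup S(f_{t'})$ has $s+1+t'\le t$ branches.

If $\sigma''\ne\tau^h$, then $f_h\ge3/2$ on $I_\sigma$. If $\sigma''=\tau^h$, then $S(f_h)$ removes from $I_\sigma$ exactly the points with $\theta<1/D_{h,J(\sigma')}$. Hence $T(\alpha)$ realizes a vector $w$ with
$$\sum_\sigma w_\sigma=\sum_{h,j}\frac{|J^{-1}(j)|}{D_{hj}}.$$
All weights are 1 or 2, as required. ∎

If $p$ and $t$ tend to infinity with $\log p=o(t)$ and $\log t=o(p)$, the index in (ii) is $(1-o(1))pt$. In this range, the upper bound $pt$ from Theorem 1 is asymptotically attained with a fixed objective.

## 6 Concluding remarks

### 6.1 Adding one facet at a time

A run adds all cuts from the selected set. One might hope to strengthen the termination consequence of [8] by adding only one violated facet-defining inequality of $H(T_k)$. This fails already for two branches.

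**Example 1.** Let $n=p=3$, and use the coordinates $(\xi_1,\xi_2,x_3)$ with $\xi_i=2x_i-1$. Let $P$ be the convex hull of
$$(0,0,0),\quad(1,0,0),\quad(0,1,0),\quad(0,0,1),\quad(-\tfrac12,\tfrac12,\tfrac12),\quad(-\tfrac12,1,\tfrac12),$$
and minimize $3\xi_1+\xi_2$. For odd $j\ge3$, the function
$$f_j=\frac{(2j-2)\xi_1+j\xi_2+1}2+x_3$$
is integral in $x$. Let $T^j=S(x_3)\cup S(f_j)$.

The first split set leaves the triangle in $x_3=0$ and the point $(0,0,1)$. The second keeps this point and cuts a corner off the triangle. Thus $H(T^j)$ is a three-dimensional pyramid, and
$$(2j-2)\xi_1+j\xi_2+x_3\ge1\tag{6}$$
defines one of its facets.

For odd $i\ge1$, let $v^i=(-\frac12,1-\frac1{2i},\frac12)\in P$. The point $v^1$ is the unique optimum on $P$. The left-hand side of (6) at $v^i$ is $\frac32-\frac j{2i}$, so $v^i$ satisfies (6) exactly when $j\le i$.

The inequalities $x_3\le1+\xi_1$ and $\xi_1\ge-\frac12$ are valid for $P$. Together with (6), they give
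$$3\xi_1+\xi_2\ge(1+1/j)\,\xi_1\ge-\tfrac12(1+1/j),$$
with equality throughout only at $v^j$. Adding (6) for $j=3,5,7,\dots$ therefore produces the unique optima $v^3,v^5,v^7,\dots$. Each is cut off by the next inequality, and the process does not terminate.

### 6.2 Coprime coefficients and an open question

Some of our split sets have coefficients that are not coprime, which is unavoidable in dimension one. This can be removed at the cost of one integer variable. Fix the new variable at zero on $P$ and add it to every function $f$ that defines a split set. The coefficients of the variables become coprime, while $d$ and all domination relations are unchanged.

Theorem 1 determines the exponent of the order type for every pure-integer rational polytope of positive dimension with a fractional vertex. For runs on pure-integer polytopes, we have determined the largest possible index only when $n=1$ or $t=1$. When $n$ is a power of two and $t$ is large compared with $\log n$, our lower and upper bounds differ by a factor of about two. We do not know which of them is closer to the truth.
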